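# EXACT DENSITY-BASED CLUSTERING OF PLANAR POINTS IN MAPREDUCE: CONSTANT ROUNDS FOR EVERY THRESHOLD, LINEAR MEMORY FOR ALMOST EVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** DBSCAN calls a point a core point if at least $f$ input points lie within distance $r$ of it, and joins nearby core points into clusters. Aghamolaei and Ghodsi solve planar DBSCAN in a constant number of MapReduce rounds when $f$ is constant and every cluster has constant diameter and fits in one machine.

We remove all three assumptions. With $s=n^\delta$ words per machine, for any constant $\delta\in(0,1)$, we solve planar DBSCAN exactly and deterministically in $O(1)$ rounds with total memory $O(n+n(f/s)^{1/3})$. Moreover, few thresholds need superlinear memory. For every point set and radius, a randomized version, correct with high probability, uses $O(n)$ total memory for all but $O(n^{3/4})$ values of $f$. With polynomial local computation and arbitrarily small $\delta$, lowering the exponent $1/3$ of $f$, or lowering $3/4$ below $1/2$, would give a polynomial speedup for Hopcroft's problem.

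MSC(2010): Primary: 68Q25; Secondary: 68W10, 68U05.

Keywords: Massively parallel algorithms, DBSCAN, range counting, partition trees, unit disk graphs.

## 1. Introduction

DBSCAN [2] finds clusters of arbitrary shape using a radius $r$ and a density threshold $f$, also called minPts. Its near-linear time bounds in the plane treat $f$ as a constant [3, 5], and so does the MapReduce algorithm of Aghamolaei and Ghodsi [1]. This is restrictive for large inputs. If more points are drawn from the same distribution and $r$ is fixed, then $f$ must grow linearly with $n$ to describe the same density level. We study how the total memory of a constant-round algorithm depends on $f$.

### 1.1. Problem Definition.

Let $P$ be a set of $n$ points in the plane, $r>0$, and $f\ge1$ an integer. Let $c(q)$ be the number of points of $P$ within distance $r$ of $q$, including $q$. A point $q\in P$ is *core* if $c(q)\ge f$. The *clusters* are the connected components of the graph that joins core points at distance at most $r$. A non-core point is attached to every cluster that has a core point within distance $r$ of it, and is noise if there is none.

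The output states, for each point, whether it is core and which clusters it belongs to. Following [1], we separate three subproblems:

- **Threshold Range Counting (TRC):** decide for each $q\in P$ whether $c(q)\ge f$.
- **Bichromatic Near Neighbors (NN):** find core points within distance $r$ of each point.
- **Connected Components of a Unit Disk Graph (UDG):** label each core point with its cluster.

### 1.2. Literature Review.

The algorithm of [1] takes $O(1)$ rounds if $f=O(1)$ and each cluster has constant diameter and fits in one machine. Gan, Wirth and Zhang [6] give an $O(1)$-round algorithm for approximate DBSCAN. In the plane it needs local memory $n^\delta$ with $\delta>4/5$.

**1.2.1. Threshold Range Queries.** Oh and Shin [7] compute the $f$ nearest neighbors of all points, and hence the core points, in $O(f)$ rounds with total memory $O(fn)$. Comparing nearby grid squares by brute force, in blocks of $s$ points, takes $O(1)$ rounds and total memory $O(n+nf/s)$. Agarwal, Fox, Munagala and Nath [8] construct $\varepsilon$-approximations and partition trees in the massively parallel setting, and Hu, Yi and Tao [9] use partition trees for similarity joins.

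Sequentially, counting $m$ points in each of $u$ half-planes or congruent disks takes about $(mu)^{2/3}+m+u$ time, by partitioning in the primal and the dual plane [10, 11].

**1.2.2. Related Geometric Graph Problems in MapReduce.** Extending work of Holm and Tětek [12], Chang and Zheng [13] count the components of an embedded planar graph in $O(1)$ rounds with linear total memory, for every constant $\delta$. They note that their framework can also label the components. Together with parallel Delaunay triangulation [14] and the methods above, this is enough to remove the assumptions of [1] on the clusters. Our contribution is the dependence on $f$. We know of no earlier exact constant-round algorithm with a linear memory guarantee for thresholds much larger than $s$.

### 1.3. Hardness of Large Thresholds.

Hopcroft's problem asks whether any of $u$ points lies on any of $m$ lines. For $\sqrt m\le u\le m$, we know of no algorithm that improves the running time $(mu)^{2/3}$ of [10, 15] by a polynomial factor. Gan and Tao [4] relate this problem to DBSCAN in higher dimensions. Section 3.6 shows that, for large $f$, it already reduces to DBSCAN in the plane. Linear memory for every threshold would therefore be a breakthrough, and we ask how many thresholds of one input can be difficult.

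### 1.4. Contributions.

Hidden constants may depend on the constants $\delta$ and $\alpha$ below, but not on $P$, $r$ or $f$.

**Theorem 1.1.** *Fix $\delta\in(0,1)$ and $\alpha\in(0,1/2)$, and let $s=n^\delta$. Exact planar DBSCAN has a deterministic algorithm, and a randomized algorithm that succeeds with probability at least $1-1/n$, with the following guarantees.*

1. *For all $P$, $r$ and $f$, both take $O(1)$ rounds with $O(s)$ words per machine and total memory $O(n+n(f/s)^{1/3})$.*
2. *For all $P$ and $r$ there is a set $E$ of thresholds such that, for $f\notin E$, every successful run of the randomized algorithm uses total memory $O(n)$, and*
$$|E\cap[1,F]|=O\big(F^{3/4}/s^{1/2-\alpha}\big)\quad\text{for every }F\ge1.$$
3. *The deterministic algorithm uses total memory $O(n)$ outside a set of thresholds that has $O(F/s^{1/2-\alpha})$ elements in $[1,F]$, for every $F\ge 1$.*

The points and the radius are arbitrary and are never perturbed. If the threshold may move slightly, linear memory always suffices.

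**Corollary 1.2.** *In the same model, given $P$, $r$ and $f$, one can output an integer $f'\in[f,f+f^{3/4}]$ and the exact DBSCAN clustering for $(r,f')$ in $O(1)$ rounds with total memory $O(n)$, with probability $1-O(1/n)$.*

For the subproblems we obtain the following.

- **TRC:** We count $m$ weighted points in $u$ congruent disks with total memory $O(m+u+(mu)^{2/3}/s^{1/3})$. We apply this to samples of increasing size and retire each query once its answer is clear. A query that reaches a large sample has its count close to $f$, and this happens for few values of $f$.
- **NN:** Linear memory suffices for every $f$.
- **UDG:** We reduce the problem exactly to a grid graph, whose components we label in linear memory.

Several ingredients are known. The counting scheme adapts [8, 10, 11]. Drawing one random point from each part of a partition is jittered sampling from discrepancy theory [16]; see [17] for its use with partition trees. Retiring queries by error intervals appears in [18, 19]. The new parts are the memory trade-off and, mainly, the worst-case bound on the number of exceptional thresholds.

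## 2. Preliminaries

### 2.1. Theoretical Model for MapReduce.

We use massively parallel computation (MPC). Each machine stores $O(s)$ words and sends and receives $O(s)$ words per round. The *total memory* is $s$ times the number of machines. A word holds a coordinate or $O(\log n)$ bits. Machines can take floors and compute exactly with algebraic numbers of constant degree. Our local computations take time $s^{O(1)}$ per round, with an exponent independent of $\delta$. We assume that $n$ is sufficiently large.

Sorting and prefix sums on $n^{O(1)}$ items take $O(1)$ deterministic rounds and linear memory [20, 21]. We use them to group, copy and aggregate items by key, and to pack jobs of size $O(s)$ onto machines. Independent instances run simultaneously, and their memory bounds add.

Throughout, $k=\lfloor s^{\gamma_0}\rfloor$. The absolute constant $\gamma_0>0$ is small enough that every computation of size $k^{O(1)}$ below fits in one machine.

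### 2.2. Grids.

Scale the input so that $r=10$, and partition the plane into half-open unit *squares*. Two squares are *nearby* if their indices differ by at most 10 in each coordinate. Points within distance $r$ lie in nearby squares, and points in the same square are within distance $r$.

For a nonempty square $A$, let $|A|$ be its number of points, $X_A$ the set of points in squares nearby $A$, and $m_A=|X_A|$. Then
$$|A|\le m_A,\qquad \sum_A m_A\le 441n. \tag{2.1}$$

### 2.3. Partitions, Approximations and Separators.

A *cell* is a semialgebraic subset of the plane of bounded description complexity. A closed disk *crosses* a cell if it meets the cell without containing it.

**Fact 2.1** (the partition theorem of [22], for disks). *Given a finite planar set $Y$ and $\kappa\ge1$, one can compute in polynomial time a partition of $Y$ into $O(\kappa)$ classes of at most $\lceil |Y|/\kappa\rceil$ points, and a cell containing each class, such that every disk crosses $O(\sqrt\kappa)$ of these cells.*

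A subset $Y\subseteq X$ is an *$\varepsilon$-approximation* if $|Y\cap\varphi|/|Y|$ and $|X\cap\varphi|/|X|$ differ by at most $\varepsilon$ for every cell $\varphi$.

**Fact 2.2** (repeated halving [23, Chapter 4]). *If $2\le z\le b$ are powers of two, then a set of $b$ points has an $O(\sqrt{\log z/z})$-approximation of size $z$, computable deterministically in polynomial time.*

As in [8], this extends to distributed sets when $\varepsilon=k^{-\Theta(1)}$. Cut the set into blocks of $b=\Theta(\varepsilon^{-4})$ points, discard an incomplete block, and shrink each block to $\Theta(\varepsilon^{-3})$ points. Repeat while more than $b/\varepsilon$ points remain. There are $O(1)$ repetitions, each adding error $O(\varepsilon)$. The result is an $O(\varepsilon)$-approximation of size $O(\varepsilon^{-5})$, which is either the whole set or has $\Omega(\varepsilon^{-3})$ points.

**Fact 2.3** ([24]). *In a planar graph with $v$ vertices, one can find in polynomial time $O(v/k)$ vertices whose removal leaves components of at most $k^2$ vertices.*

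## 3. An Algorithm for DBSCAN in MPC

Sections 3.1 and 3.2 find the core points. Sections 3.3 and 3.4 compute near neighbors and clusters, and Section 3.5 combines the steps. Section 3.6 gives the reduction from Hopcroft's problem.

### 3.1. Batched Disk Range Counting.

We partition the points so that each disk has few parts left to examine. Within each part we then exchange the roles of points and centers, which is possible because all disks have the same radius.

In a *partition tree* of $X$, every node has a nonempty subset of $X$ and a cell containing that subset. The root has $X$ and the whole plane, and the subsets of the children partition the subset of their parent. A disk *visits* a node if it crosses the cells of that node and of all its ancestors. The points of an unvisited leaf are all inside the disk or all outside it. A pair of a disk and a point is *settled* if the point lies in the disk and in a leaf that the disk does not visit.

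**Algorithm 1** Batched Disk Range Counting

```
Input: m weighted points X, u centers Q
Output: for each q in Q, the weight of X within distance r of q
1: t0 = (m^2/(us))^(2/3);  t = min(m, max(1, t0)).
2: Build a partition tree of X with parameter t (Lemma 3.1).
3: Route the disks centered at Q and sum the settled pairs.
4: for each visited leaf v, with points X_v and visiting
   centers Q_v, in parallel do
5:     Build a partition tree of Q_v with parameter ceil(|Q_v|/s).
6:     Route the disks centered at X_v and sum the settled pairs.
7:     At each leaf, compare its centers with its visitors.
8: For each q, add the contributions of Lines 3, 6 and 7.
```

**Lemma 3.1.** *Let $|X|=m$ and $1\le t\le m$. In $O(1)$ deterministic rounds with memory $O(m)$, one can build a partition tree of constant depth with $O(t)$ leaves of $O(m/t)$ points each, in which every disk visits $O(\sqrt t)$ nodes.*

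*Given $u$ disks, $O(1)$ further rounds and memory $O(m+u\sqrt t)$ suffice to list all visits. Within these bounds, given weights on the points or on the disks, one can compute for each disk or point the total weight of its partners in settled pairs.*

*Proof.* We first split a set $Z$ with a parameter $1\le\kappa\le k$. There is an absolute constant $a\ge1$ such that, for any $O(k)$ cells from Fact 2.1, vertical decomposition partitions the plane into at most $k^a$ cells, each contained in or disjoint from every given cell. Call these smaller cells *fragments*.

Put $\varepsilon=k^{-a-1}$, compute an $O(\varepsilon)$-approximation $Y$ of $Z$, and apply Fact 2.1 to $Y$ on one machine. If $Y=Z$, the split is complete. Otherwise $|Y|\ge k$, and each fragment $\varphi$ satisfies
$$|Z\cap\varphi|\le |Y\cap\varphi|\,\frac{|Z|}{|Y|}+O(\varepsilon|Z|).$$
Using ranks within $Z\cap\varphi$, assign at most $\lceil |Z|/|Y|\rceil$ of its points to each $y\in Y\cap\varphi$, leaving $O(\varepsilon|Z|)$ unassigned. A point assigned to $y$ joins the class of $y$, whose cell contains $\varphi$. The $O(|Z|/k)$ points left over from all fragments form one more class, whose cell is the plane.

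We obtain $O(\kappa)$ classes of $O(1+|Z|/\kappa)$ points, and every disk crosses $O(\sqrt\kappa)$ of their cells. Points are located in blocks of $k$, each with a copy of the $O(k)$ cells, so the memory is $O(|Z|)$.

Apply this split for $d=\lceil\log_k n\rceil=O(1)$ levels with $\kappa=t^{1/d}$. Each level loses a constant factor, so the tree has the stated properties.

Route the disks level by level. At each node, cut the visitors into blocks of at most $k$, and give each block the cells and total weights of the children. The block outputs the visits to the children. It also outputs one sum per disk and one sum per child, taken over the pairs in which the disk contains the child's cell. Every settled pair is accounted for at exactly one node. Each disk adds its sums, and each point adds the sums on its root path. The memory is linear in $m$ plus the number of visits. □

**Theorem 3.2.** *Algorithm 1 is exact and deterministic, takes $O(1)$ rounds, and uses total memory*
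$$O\big(m+u+(mu)^{2/3}/s^{1/3}\big).$$

*Proof.* A pair within distance $r$ is settled in the first tree, or settled in a second tree, or compared in Line 7. Exactly one of these happens, so the counts are correct.

Let $M=(mu)^{2/3}/s^{1/3}$ and $u_v=|Q_v|$. Since $u\sqrt{t_0}=M$, we have $u\sqrt t\le u+M$. This bounds Lines 2 and 3. Also $\sum_vu_v=O(u\sqrt t)$.

A leaf of a second tree holds $O(s)$ centers. In Line 7 we copy them once for each block of $s$ visitors, which takes memory linear in the number of centers and visits. Lines 5–7 therefore use memory
$$O\big(u_v+|X_v|+|X_v|\sqrt{u_v/s}\big)$$
for the leaf $v$. There are $O(t)$ such leaves, so the Cauchy–Schwarz inequality gives
$$\sum_v|X_v|\sqrt{u_v/s}=O\Big(\frac mt\sqrt{\frac{t\cdot u\sqrt t}{s}}\Big)=O\big(m\sqrt{u/s}\;t^{-1/4}\big).$$
If $t\ge t_0$, this is $O(M)$. Otherwise $t=m<t_0$, so $us<\sqrt m$ and the sum is $O(m)$. □

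### 3.2. Threshold Range Counting (TRC).

We represent each leaf of a partition tree by one weighted point. Only the leaves visited by a disk contribute to the error of its count. A query moves on to a finer tree only if its estimate is too close to $f$.

Let $\rho=s^\alpha$. Put $\theta=3/4$ in the randomized version and $\theta=1/2$ in the deterministic version. For a sufficiently large constant $C$, define
$$e_A(t)=C\,m_A\,t^{-\theta}\sqrt{\log n}.$$

**Algorithm 2** Threshold Range Counting

```
Input: P, r, f
Output: the core points
 1: Declare core all points in squares A with |A| >= f.
 2: for each other nonempty square A in parallel do
 3:     Make all points of A active and set j = 0.
 4:     while rho^j < m_A do                          (stage j)
 5:         Build a partition tree of X_A with parameter rho^j.
 6:         Pick one point of each leaf and weight it by the size
            of the leaf. Pick uniformly and independently, or
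            pick the first point in the deterministic version.
 7:         By Algorithm 1, compute for each active q the weight
            w(q) of the picked points within distance r.
 8:         If |w(q) - f| > e_A(rho^j), deactivate q, and declare
            it core exactly when w(q) > f.
 9:         j = j + 1.
10:     Decide the active points by Algorithm 1 on X_A. (last stage)
```

**Lemma 3.3.** *In the deterministic version, $|w(q)-c(q)|\le e_A(\rho^j)$ for every estimate. In the randomized version, this holds for all estimates simultaneously with probability at least $1-1/n$.*

*Proof.* Let $t=\rho^j$. Unvisited leaves contribute their exact counts. Each of the $O(\sqrt t)$ visited leaves contributes a value in an interval of length $O(m_A/t)$ that contains its exact count. The error is thus always $O(m_A/\sqrt t)$.

With random choices, these contributions are independent and their means are the exact counts. The squared interval lengths sum to $O(m_A^2t^{-3/2})$. By Hoeffding's inequality, the error exceeds $e_A(t)$ with probability at most $2\exp(-\Omega(C^2\log n))\le n^{-3}$. There are $O(n)$ estimates, so a union bound finishes the proof. □

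Call a run *successful* if all these error bounds hold.

**Theorem 3.4.** *Algorithm 2 takes $O(1)$ rounds and total memory $O(n+n(f/s)^{1/3})$, and every successful run is correct. For all $P$ and $r$ there is a set $E$ such that successful runs with $f\notin E$ use total memory $O(n)$, and*
$$|E\cap[1,F]|=O\big(F^{3/2-\theta}/s^{1/2-\alpha}\big)\quad\text{for every }F\ge1.$$

*Proof.* There are $O(1/(\alpha\delta))$ stages, each taking $O(1)$ rounds. In a successful run every decision in Line 8 is correct. By (2.1) and Lemma 3.1, all steps other than the calls to Algorithm 1 use memory $O(n)$.

*Every threshold.* A call for square $A$ has at most $m_A$ points and at most $|A|\le\min(f,m_A)\le\sqrt{fm_A}$ centers. By Theorem 3.2 it uses memory $O(m_A+m_A(f/s)^{1/3})$. Summing with (2.1) gives the first bound.

*Definition of $E$.* Stage $j$ for square $A$, including the last stage, uses $O(z_{A,j})$ weighted points, where $z_{A,j}=\min(\rho^j,m_A)$. Stage 0 thus uses memory $O(m_A)$. For $j\ge1$ with $\rho^{j-1}<m_A$, define
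$$u_{A,j}(f)=\big|\{q\in P\cap A:\ |c(q)-f|\le2e_A(\rho^{j-1})\}\big|$$
if $|A|<f$, and $u_{A,j}(f)=0$ otherwise. In a successful run, at most $u_{A,j}(f)$ points of $A$ are active in stage $j$. Put
$$\Phi(f)=\sum_{A,j}\frac{u_{A,j}(f)\,z_{A,j}}{\sqrt{m_As}},\qquad E=\{f:\Phi(f)>n\}.$$
The set $E$ does not depend on the random choices. For nonnegative $u,z$ and positive $m$,
$$\frac{(uz)^{2/3}}{s^{1/3}}=m^{1/3}\Big(\frac{uz}{\sqrt{ms}}\Big)^{2/3}\le m+\frac{uz}{\sqrt{ms}}.$$
By Theorem 3.2, a successful run uses memory $O(n+\Phi(f))$. This is $O(n)$ for $f\notin E$.

*Size of $E$.* Fix $A$ and $j$, and write $m=m_A$ and $z=z_{A,j}$. Since $\rho^{j-1}\ge z/\rho$ and $\sqrt{\log n}=O(\rho^{1-\theta})$, we have
$$e_A(\rho^{j-1})=O(\rho mz^{-\theta}).$$
The count $c(q)$ does not depend on $f$. So each point of $A$ contributes to $u_{A,j}(f)$ for at most $4e_A(\rho^{j-1})+1=O(\rho mz^{-\theta})$ integers $f$. Using $z\le m$, we get
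$$\sum_{f\le F}\frac{u_{A,j}(f)\,z}{\sqrt{ms}}=O\Big(\frac{\rho}{\sqrt s}\,|A|\,m^{3/2-\theta}\Big). \tag{3.1}$$

The left side is zero unless $|A|<F$. In that case
$$|A|\le\min(F,m)\le F^{3/2-\theta}m^{\theta-1/2},$$
because the two exponents are nonnegative and sum to 1. Hence (3.1) is $O(\rho F^{3/2-\theta}m/\sqrt s)$. Summing over all squares and the $O(1)$ stages gives
$$\sum_{f\le F}\Phi(f)=O\big(nF^{3/2-\theta}/s^{1/2-\alpha}\big).$$
Each element of $E\cap[1,F]$ contributes more than $n$ to this sum, which proves the bound. □

### 3.3. Bichromatic Near Neighbors (NN).

For a pair of squares, the best candidate neighbor moves monotonically as the query moves sideways. This permits the usual divide and conquer for monotone matrices [25], with fan-out $s$.

**Theorem 3.5.** *Given the core points, $O(1)$ deterministic rounds and total memory $O(n)$ suffice to find, for each $q\in P$ and each square $A$ nearby the square of $q$, a core point of $A$ within distance $r$ of $q$, whenever one exists.*

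*Proof.* Let $B$ be the square of $q$, with offset $(i,j)$ from $A$. By symmetry assume $|i|\le j$. If $j\le6$, all distances between $A$ and $B$ are at most $7\sqrt2<10$, so any core point of $A$ will do. If $|i|\ge9$, all distances are at least $8\sqrt2>10$.

In the remaining case $B$ lies above $A$, and horizontal differences are at most 9. For a core point $a\in A$, define on the horizontal range of $B$
$$g_a(x)=a_y+\sqrt{100-(x-a_x)^2}.$$
Then $|q-a|\le10$ if and only if $q_y\le g_a(q_x)$. It suffices to find a point $a$ that maximizes $g_a(q_x)$.

Sort the queries and the core points by abscissa. If $a$ precedes $a'$, concavity shows that $g_{a'}-g_a$ is nondecreasing. Hence the last maximizer, which we call the *winner*, is nondecreasing along the queries.

Consider a subproblem with $u$ consecutive queries and $v$ consecutive candidates. Select $\min(u,s)$ evenly spaced queries, copy them to each block of $s$ candidates, and aggregate their winners. This takes memory $O(u+v)$. The selected winners divide the candidates into intervals, one for each nonempty gap of queries, and we recurse on these gaps.

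At each level the candidate intervals overlap only at endpoints, so their total size is linear in the size of the two squares. The depth is $O(\log_sn)=O(1)$, and each square belongs to $O(1)$ pairs. □

### 3.4. Connected Components of UDG in $\mathbb R^2$.

We draw the edges found in Theorem 3.5 and mark the squares that they meet. Edges of different clusters stay far apart, so the marking creates no false connections.

**Algorithm 3** Clusters of the Core Points

```
Input: the core points and their neighbors from Theorem 3.5
Output: a cluster label for each core point
1: Join each core point by a segment, possibly of length zero,
   to each neighbor found for it.
2: V = the squares whose closures meet one of the segments.
3: G = the graph on V that joins squares sharing a side.
4: Label the components of G (Lemma 3.7).
5: Give each core point the label of its square.
```

There are $O(n)$ segments, each meeting $O(1)$ squares, so $|V|=O(n)$.

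**Lemma 3.6.** *Two core points are in the same cluster if and only if their squares are connected in $G$.*

*Proof.* The closed squares met by one segment are connected in $G$. If core points $p$ and $q$ are within distance $r$, some segment joins $q$ to a point in the square of $p$. This proves one direction.

For the other, note that the two ends of a segment lie in one cluster, and that every core point is an end of a segment. It suffices to show that two segments meeting equal or side-adjacent closed squares belong to the same cluster.

Such segments contain points $x$ and $y$ with $|x-y|^2\le5$. Choose independent random endpoints $\xi$ and $\zeta$ of the two segments with means $x$ and $y$. Each has variance at most $10^2/4$, so
$$\mathbb E|\xi-\zeta|^2\le5+25+25<100.$$
Some endpoint of the first segment is therefore within distance $r$ of some endpoint of the second. □

The next lemma is essentially due to Chang and Zheng [13]. Their theorem is stated for counting components, so we include a short proof of the labeling version for grids. It follows their plan of separating, compressing and re-embedding.

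**Lemma 3.7.** *The components of $G$ can be labeled in $O(1)$ deterministic rounds with total memory $O(n)$.*

*Proof.* A *threaded graph* is a loopless plane multigraph of maximum degree 4 whose vertices are numbered along a Hamiltonian path. The cyclic order of the edges at each vertex is given, and some edges are marked *real*. We label the components formed by the real edges.

To thread $G$, traverse its bounding rectangle column by column, alternately upward and downward. Join consecutive vertices of $V$ along this route, unless they are already adjacent. Only the edges of $G$ are real. This takes one sort.

We now reduce a threaded graph with $N>k^2$ vertices to one with $O(N/k)$ vertices, in $O(1)$ rounds and memory $O(N)$.

*Separating.* Cut the path into nested intervals, with $k^i$ vertices at level $i$; the last interval of a level may be shorter. A *piece* of level $i$ is a connected union of at most $k^2$ intervals of level $i$. Start with the whole graph as a piece of level $\lceil\log_kN\rceil$.

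In a piece of level $i\ge1$, contract the at most $k^3$ intervals of level $i-1$ and delete loops and duplicate edges. The result is planar and fits in one machine. Use Fact 2.3 to set aside an $O(1/k)$ fraction of the intervals. The remaining components are pieces of level $i-1$.

Over the $O(1)$ levels, $O(N/k)$ vertices are set aside. Let $B$ consist of these vertices and their neighbors. Every edge that leaves a piece of level 0 has both ends in $B$, and every such piece meets $B$.

*Compressing.* In each piece of level 0, keep only a spanning tree that contains a spanning forest of the real edges of the piece. Repeatedly delete leaves outside $B$, and then suppress the vertices of degree 2 outside $B$. An edge that replaces a path is real if the whole path was real.

This preserves real connectivity among the vertices of $B$ and leaves a plane graph $H$ with $O(N/k)$ vertices. Each old vertex remembers a vertex of $B$ in its real component within the piece. If there is none, that component is complete and receives a new label.

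*Threading again.* The compressed pieces, the intervals set aside, their subintervals, and the single vertices form a hierarchy of connected subsets of $H$. It has constant depth and at most $k^3$ children per set.

A *dart* is an end of an edge. Write $\bar d$ for the other end of the edge of $d$, and $\sigma(d)$ for the next dart around its vertex. Start with the successor map $\pi=\sigma$, which has one cycle per vertex, and process the hierarchy upward.

For each set, choose edges of $H$ that connect its children in a tree. For each chosen edge, exchange $\pi(d)$ and $\pi(\bar d)$. Every exchange merges two different cycles, so the darts of the set end in one cycle. This cycle is a concatenation of $O(k^3)$ intervals of the children's cycles. One machine computes their offsets from the cycle lengths and the positions of the chosen darts, and a sort updates all positions. At the root, all darts are numbered along a single cycle, and $\pi(d)\in\{\sigma(d),\sigma(\bar d)\}$ for every $d$.

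Form a graph whose vertices are the darts. Join $d$ to $\sigma(d)$ by a real edge, omitting loops. Join $d$ to $\sigma(\bar d)$ by an edge that is real if the edge of $d$ is real. To draw this graph in the plane, place $d$ in the corner just before it: each vertex of $H$ becomes a small cycle, and each edge becomes two edges along its sides. The graph has maximum degree 4 and $O(N/k)$ vertices, it is threaded by $\pi$, and its real components correspond to those of $H$.

After $O(1)$ reductions the graph fits in one machine. We label it there and pass the labels back through the remembered vertices. □

### 3.5. The Complete Algorithm.

*Proof of Theorem 1.1.* Find the core points by Algorithm 2, apply Theorem 3.5, and run Algorithm 3. Lemmas 3.6 and 3.7 give the correct labels of the core points. All core points of one square belong to one cluster, so the neighbors from Theorem 3.5 identify every cluster of each non-core point.

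Everything after Algorithm 2 is deterministic and takes $O(1)$ rounds and memory $O(n)$. The three claims follow from Lemma 3.3 and Theorem 3.4, with $\theta=3/4$ and $\theta=1/2$. □

*Proof of Corollary 1.2.* Take $\alpha=1/4$ and draw $f'$ uniformly from the integers in $[f,f+f^{3/4}]$. By Theorem 1.1(2) with $F=2f$, it is exceptional with probability $O(s^{-1/4})$. Run the randomized algorithm. Before each stage, evaluate the memory bound of Theorem 3.2, and abandon the attempt if it exceeds the linear bound guaranteed for non-exceptional thresholds. With $\lceil4/\delta\rceil$ independent attempts, the probability that all thresholds drawn are exceptional, or that some run is unsuccessful, is $O(1/n)$. □

### 3.6. A Reduction from Hopcroft's Problem.

Two opposite half-planes can cover a thin strip twice and the rest of the plane once. Large disks imitate these half-planes, so a threshold test detects whether a point lies on a line. Shifted copies of the points repeat this test at many thresholds.

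Here Hopcroft's problem has integer coordinates and coefficients of absolute value at most $U=m^{O(1)}$.

**Theorem 3.8.** *Suppose that, for every $\delta\in(0,1)$, exact planar DBSCAN has an $O(1)$-round algorithm, possibly randomized, with local time $s^{O(1)}$, where the exponent is independent of $\delta$.*

1. *If these algorithms use total memory $O(nf^\gamma)$ for a fixed $0\le\gamma<1/3$, then Hopcroft's problem with $m$ points and $m$ lines has a randomized algorithm with running time $m^{4/3-\Omega(1)}$.*
2. *If, for every $P$ and $r$, they use total memory $O(n)$ for all but $O(n^\gamma)$ thresholds, for a fixed $0\le\gamma<1/2$, then for every $\beta\in(\gamma,1/2)$, Hopcroft's problem with $u=\lceil m^{1-\beta}\rceil$ points and $m$ lines has a randomized algorithm with running time $(mu)^{2/3-\Omega(1)}$.*

*Proof.* Let $1\le D\le m$ be an integer and $\eta=1/(8UD)$. Replace each input point $q=(x,y)$ by the copies $q_j=(x+j\eta,y)$ for $1\le j\le D$.

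Replace each line by the strip of half-width $1/(4U)$ around it. An integer point off the line is at distance at least $1/(\sqrt2U)$ from it. So $q_j$ lies in the strip exactly when $q$ lies on the line. For each distinct input abscissa $x$ and each $1\le i\le D$, add the vertical strip over $[x+(i-\frac12)\eta,\ x+\frac12]$. The copy $q_j$ lies in exactly $j$ of these added strips.

Write each strip as the intersection of two half-planes whose union is the plane. Every copy is at distance at least $g=\eta/2$ from every bounding line. All copies and bounding lines are within some distance $R=O(U)$ of the origin, with $R\ge1$. Choose an integer $r>5R^2/g$ of size $m^{O(1)}$. Replace each half-plane $\{z:\nu\cdot z\ge o\}$, where $|\nu|=1$, by the disk of radius $r$ centered at $(o+r)\nu$.

This disk lies in the half-plane. A copy in the half-plane has squared distance at most $r^2-2rg+5R^2<r^2-rg$ from the center. So the disk contains the same copies as the half-plane, with margin at least $g/2$. We may therefore move the centers to distinct rational points with $O(\log m)$ bits.

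Let $P$ consist of the copies and the centers. Then $n=\Theta(m+uD)$, and all copies are within distance $r$ of each other. If $T$ is the number of strips, then
$$c(q_j)=uD+T+j+(\text{number of input lines through }q).$$
At the threshold $f_j=uD+T+j+1$, the copy $q_j$ is core exactly when $q$ lies on a line. Any one of $f_1,\dots,f_D$ thus solves the instance.

A run with total memory $M$ can be simulated sequentially in time $Mn^{O(\delta)}$. For (1), take $D=1$, which gives time $m^{1+\gamma+O(\delta)}$. For (2), take $D=\lceil m^\beta\rceil$, choose $j$ at random, and stop if the linear memory bound is exceeded. The threshold $f_j$ is exceptional with probability $O(m^{\gamma-\beta})=o(1)$, and the time is $m^{1+O(\delta)}$. In comparison, $(mu)^{2/3}=\Theta(m^{(4-2\beta)/3})$ has exponent greater than 1. In both cases a sufficiently small $\delta$ proves the claim. □

## 4. Conclusions and Open Problems

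Exact planar DBSCAN takes a constant number of rounds with $n^\delta$ words per machine, whatever the threshold and the shape of the clusters. Total memory $O(n+n(f/s)^{1/3})$ always suffices. With randomization, linear memory suffices for all but $O(n^{3/4})$ thresholds of any input.

Three questions remain. Our upper bound on the number of exceptional thresholds has exponent $3/4$, while the conditional lower bound has exponent $1/2$. We do not know whether the exponent $3/4$ can be reached deterministically. Finally, Theorem 3.8 addresses the exponent of $f$ in the worst-case bound, but it does not show that the saving of $s^{1/3}$ is best possible.
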